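# Exact Asymptotic Minimax Value Reduction for High Dimensional Linear Treatment Rules with Multiple Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule (ITR) estimated from a multi-armed trial has a lower value than the optimal rule. Existing bounds on this reduction are too coarse to identify the best method, or to show whether analyzing the arms jointly beats comparing them in pairs. We determine the minimax value reduction asymptotically, including its constant. We assume a fixed number $K$ of equally randomized arms, linear interaction effects, an unspecified main effect and sub-Gaussian outcomes. For group sparse effects and independent sub-Gaussian covariates, the constant is the solution of the propeller problem in Gaussian geometry. It lies between 0.598 and 0.637 for all $K\ge3$, and suitably tuned angle-based direct learning (AD-learning) attains it. For $K\ge3$, no method that selects a sparse set of covariates pair by pair does so. For dense or low rank effects and Gaussian covariates of dimension $p\to\infty$ with $p=o(n)$, the constant is a Gaussian width times $\varphi^{-5/2}$, where $\varphi$ is the golden ratio. Without a rank restriction, the hardest effects form a regular simplex. A tuning-free shrinkage of AD-learning attains this bound at every rank, while unpenalized AD-learning is not minimax for large $K$.

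Keywords: Group sparsity; Minimax regret; Multi-armed treatments; Precision medicine; Propeller problem

## 1 Introduction

A central task in precision medicine is to learn from a trial which treatment each patient should receive. The resulting ITR is judged by its value reduction, the mean outcome lost relative to the optimal rule. With several arms and many covariates this loss can be substantial, so it is important to know how much of it is unavoidable.

Methods for estimating ITRs include outcome regression (Qian and Murphy (2011)), weighted classification (Zhao et al. (2012)) and direct regression for treatment contrasts (Tian et al. (2014)). For multiple arms, Qi et al. (2020) proposed AD-learning, which codes the treatments as vertices of a simplex and fits one multiple response regression with a group sparse or low rank penalty. They argued that this joint fit should improve on pairwise comparisons, and supported the argument by simulations and an upper bound on the value reduction. Mo and Liu (2022) and Shah et al. (2023) later improved the efficiency of the coefficient estimates.

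Optimality results for the value are of two types. The first type gives rates with unmatched constants (Kitagawa and Tetenov (2018), Athey and Wager (2021), Zhou et al. (2023)) or sufficient trial sizes (Manski and Tetenov (2016)). Such results cannot separate methods that share a rate. The second type is exact, but concerns binary decisions with unrestricted covariate effects, a fixed dimensional parameter, or separate experiments (Stoye (2009), Hirano and Porter (2009), Koch et al. (2026)). In high dimensions, exact minimax constants are known for squared error (Pinsker (1980), Donoho et al. (1992), Su and Candès (2016)), and Singhvi et al. (2026) computed the exact Bayes regret of Gaussian bandits. We know of no exact minimax result for the value of high dimensional linear ITRs.

In this paper we give such results for $n$ patients equally randomized to a fixed number $K$ of arms. The interaction effects are linear in $p$ covariates, and the outcomes are sub-Gaussian with second moment at most $\sigma^2$. Suppose first that the covariates are independent and sub-Gaussian, and that only $s$ of them interact with treatment, where $1\ll s\ll p$, $s\log(p/s)\ll n$ and $\log n=O(\log p)$. The minimax value reduction is then asymptotic to
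$$P_K\,\sigma\sqrt{2Ks\log(p/s)/n},$$
where $P_K^2$ is the propeller constant of Khot and Naor (2009). Suppose instead that the covariates are Gaussian, the effects are unrestricted, and $1\ll p\ll n$. It is then asymptotic to
$$\varphi^{-5/2}\,m_K\,\sigma\sqrt{Kp/n},\qquad \varphi=(1+\sqrt5)/2,$$
where $m_K$ is the mean of the largest of $K$ independent standard normal variables.

The two answers reflect different geometries. In the dense problem all $K$ arms compete in the hardest case, and the multiplicity factor $m_K\sim\sqrt{2\log K}$ appears. In the sparse problem there is no such factor. Three arms whose effects meet at $120^\circ$ form a hardest case for $K=3,4$, and come within 7% of it for every larger $K$.

These results also settle the comparison of methods in our settings. In the sparse setting, the group sparse estimator of Qi et al. (2020) is asymptotically minimax. Pairwise variable selection needs at least $4/3$ times as many patients for three arms, 1.97 times as many for four, and a multiple of $\log K$ in general. In the dense setting, the optimum is attained by shrinking across arms. Without shrinkage, the required sample size is larger by a factor of at least $\varphi^5\approx11.09$ in the limit of many arms.

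The rest of the paper is arranged as follows. Section 2 describes the estimators and two extremal problems. Section 3 states the minimax theorems, and Section 4 evaluates the constants. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Angle Based Direct Learning and Its Geometry

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\mathbf B\|_{2,1}$ for the sum of the norms of the rows of $\mathbf B$. For a vector $\mathbf v$, $\max\mathbf v$ is its largest entry. Let $H=\{\mathbf v\in\mathbb R^K:\sum_av_a=0\}$. Covariance matrices of $H$-valued vectors are treated as operators on $H$ and inverted there.

### 2.1 The Framework

We observe $n$ independent copies of $(\mathbf x,A,R)$. Here $\mathbf x=(1,X_1,\dots,X_p)^T$, the treatment $A$ is uniform on $\{1,\dots,K\}$ and independent of $\mathbf x$, and larger outcomes $R$ are better. Throughout we assume
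$$\mathbf E[R\mid\mathbf x,A=a]=\mu(\mathbf x)+\theta_a(\mathbf x),\qquad \boldsymbol\theta(\mathbf x)=\mathbf B^T\mathbf x,\tag{1}$$
where the rows $\mathbf b_0,\dots,\mathbf b_p$ of $\mathbf B$ lie in $H$. No form is assumed for the main effect $\mu$. The value reduction of a rule $d$ relative to the optimal rule $d_0$ is
$$\mathcal R(d)=V(d_0)-V(d)=\mathbf E_{\mathbf x}\big[\max\boldsymbol\theta(\mathbf x)-\theta_{d(\mathbf x)}(\mathbf x)\big],$$
where $\mathbf E_{\mathbf x}$ averages over a new patient.

The vectors $\mathbf u_a=\mathbf e_a-K^{-1}\mathbf 1$ are the vertices of a regular simplex in $H$. The working response $\mathbf y=KR\,\mathbf u_A$ satisfies $\mathbf E[\mathbf y\mid\mathbf x]=\boldsymbol\theta(\mathbf x)$. Given an estimate $\hat{\boldsymbol\theta}$, the least angle rule chooses the largest entry of $\hat{\boldsymbol\theta}(\mathbf x)$, with ties going to the smallest index.

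### 2.2 Estimation Procedures

Group sparse AD-learning takes $\hat{\boldsymbol\theta}(\mathbf x)=\hat{\mathbf B}^T\mathbf x$, where $\hat{\mathbf B}$ minimizes
$$\frac1{2n}\sum_{i=1}^n\|\mathbf y_i-\mathbf B^T\mathbf x_i\|^2+\lambda\|\mathbf B\|_{2,1}\tag{2}$$
over matrices with rows in $H$. Up to a change of coordinates and scale, this is Model (14) of Qi et al. (2020). We denote its least angle rule by $\hat d_\lambda$, and the unpenalized version by $\hat d_{LS}$.

For dense effects we modify the unpenalized fit $\hat{\boldsymbol\theta}$. Let $\hat{\mathbf G}$ be the sample covariance of the fitted values, and let $\hat{\boldsymbol\Gamma}$ be $p/n$ times the sample covariance of the residuals, both with divisor $n$. If $\hat{\mathbf G}\succeq\hat{\boldsymbol\Gamma}/2\succ0$, set
$$\tilde{\boldsymbol\theta}(\mathbf x)=\bar{\mathbf y}+(\mathbf I-\hat{\boldsymbol\Gamma}\hat{\mathbf G}^{-1})\{\hat{\boldsymbol\theta}(\mathbf x)-\bar{\mathbf y}\}.\tag{3}$$
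Otherwise set $\tilde{\boldsymbol\theta}=\hat{\boldsymbol\theta}$. We denote the least angle rule by $\tilde d$. Matrix shrinkage of this form is due to Efron and Morris (1972) and Breiman and Friedman (1997), who used it to reduce squared error.

### 2.3 Two Extremal Problems

Let $\mathbf g$ be standard normal on $H$. For $\mathbf b\in H$ and a covariance $\mathbf S$ on $H$, define
$$W_{\mathbf b}(\mathbf S)=\mathbf E\max(\mathbf b+\mathbf S^{1/2}\mathbf g),\qquad W=W_{\mathbf 0},$$
so that $W(\mathbf I)=m_K$. With Gaussian covariates, this is the gain of the optimal rule over random assignment when $\boldsymbol\theta(\mathbf x)$ has mean $\mathbf b$ and covariance $\mathbf S$. Kong et al. (2020) used this representation to estimate the optimal value. The function $W_{\mathbf b}$ is continuous, and by Jensen's inequality it is nondecreasing in the positive semidefinite order.

Our constants are
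$$P_K=\max_{\mathrm{Tr}(\mathbf S)=1}W(\mathbf S),\qquad M_{K,r}=\max_{\boldsymbol\Pi}W(\boldsymbol\Pi),$$
where $\boldsymbol\Pi$ ranges over the orthogonal projections of $H$ with rank $r$.

**Lemma 1.** *(a) $P_K^2$ is the supremum of $\sum_a\|\mathbf E[\mathbf z\,\mathbb I(\mathbf z\in E_a)]\|^2$ over measurable partitions $E_1,\dots,E_K$ of $\mathbb R^{K-1}$, where $\mathbf z$ is standard normal.*

*(b) $P_2=1/\sqrt\pi$ and $P_3=P_4=3/\sqrt{8\pi}$. For every $K\ge3$, $3/\sqrt{8\pi}\le P_K<0.637$.*

*(c) $M_{K,r}=m_{r+1}$ when $r$ is $1$, $2$ or $K-1$. For $2\le r\le K-1$, $m_{r+1}\le M_{K,r}\le\sqrt{2\log r}+0.4$.*

The partition problem in (a) was introduced by Khot and Naor (2009) in a study of kernel clustering. They solved it for $K\le3$, and conjectured that three planar sectors of $120^\circ$, a propeller, are optimal for all $K\ge3$. The only fact we import is the computer-assisted theorem of Heilman et al. (2013): *for every finite measurable partition of $\mathbb R^3$, the sum in (a) is at most $9/(8\pi)$.*

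The second problem concerns
$$\Lambda_{\mathbf b}(\mathbf S)=W_{\mathbf b}(\mathbf S)-W_{\mathbf b}\big(\mathbf S(\mathbf S+\mathbf I)^{-1}\mathbf S\big).$$
This is the loss of the best choice of arm when a $N(\mathbf b,\mathbf S)$ vector of effects is observed with standard normal noise.

**Lemma 2.** *If $\mathbf S$ has rank at most $r$, then $\Lambda_{\mathbf b}(\mathbf S)\le\varphi^{-5/2}M_{K,r}$ for every $\mathbf b$. Equality holds at $\mathbf b=\mathbf 0$ and $\mathbf S=\boldsymbol\Pi/\varphi$, where $\boldsymbol\Pi$ attains $M_{K,r}$. The unique unrestricted maximizer of $\Lambda_{\mathbf 0}$ is $\mathbf I/\varphi$.*

For standardized independent covariates, the covariance of $\boldsymbol\theta(\mathbf x)$ is a positive multiple of $\mathbf I$ exactly when the $K$ slope vectors form a regular simplex.

## 3 Exact Minimax Theory

The number $K\ge2$ and a constant $L\ge2$ are fixed, and limits are taken as $n\to\infty$. Infima over $\hat d$ run over all procedures, including randomized ones and those that return nonlinear rules.

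**Assumption 1.** *For every $a$, $\mathbf E[R^2\mid A=a]\le\sigma^2$, $\mathbf E[\exp\{R^2/(L\sigma)^2\}\mid A=a]\le2$, and $\mathbf E[\mathrm{Var}(R\mid\mathbf x,A=a)]\ge\sigma^2/L^2$.*

Assumption 1 allows discrete and heteroscedastic outcomes. One may first subtract any prespecified function of $\mathbf x$ from $R$, in which case $\sigma$ refers to the difference.

### 3.1 Group Sparse Effects

**Assumption 2.** *The covariates $X_j$ are independent with mean zero, variance one and $\mathbf E\exp(X_j^2/L^2)\le2$. At most $s$ rows of $\mathbf B$ are nonzero. Moreover, $s\to\infty$, $p/s\to\infty$, $s\log(p/s)/n\to0$ and $\log n=O(\log p)$.*

Fix any sequence of such covariate laws. Let $\mathcal P_s$ be the set of distributions with that covariate law that satisfy (1) and Assumptions 1 and 2. Put
$$\lambda_*=\sigma\sqrt{2K\log(p/s)/n}.$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\inf_{\hat d}\sup_{\mathcal P_s}\mathbf E\,\mathcal R(\hat d)=\{P_K+o(1)\}\lambda_*\sqrt s.\tag{4}$$
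*If $\lambda/\lambda_*\to1+\epsilon$ for some $\epsilon>0$, then*
$$\sup_{\mathcal P_s}\mathbf E\,\mathcal R(\hat d_\lambda)\le\{(1+\epsilon)P_K+o(1)\}\lambda_*\sqrt s.\tag{5}$$
*Hence $\hat d_\lambda$ is asymptotically minimax when $\lambda/\lambda_*$ decreases to one sufficiently slowly.*

**Remark 1.** *Bounding the value reduction by the estimation error, as Qi et al. (2020) do under more general design conditions, does not give (5). Our proof uses the direction of the error. The group penalty shrinks each row along itself, so on average its bias understates the benefit of the recommended arm.*

We next formalize pairwise learning. A *pairwise selection procedure* chooses, for each pair of arms, a set of at most $C_0s$ covariates using only the patients in those two arms. Here $C_0$ is any fixed constant. The procedure may then use all the data in any way to build a rule that depends only on the chosen covariates. This class includes pairwise direct learning with any regression method that retains $O(s)$ covariates.

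**Theorem 2.** *Under Assumptions 1 and 2, every pairwise selection procedure satisfies*
$$\sup_{\mathcal P_s}\mathbf E\,\mathcal R(\hat d)\ge\{Q_K-o(1)\}\lambda_*\sqrt s,\qquad Q_K=m_K\sqrt{\frac{2\lfloor K/2\rfloor\lceil K/2\rceil}{K(K-1)}}.$$
*We have $Q_K>P_K$ for every $K\ge3$, and $Q_K^2/P_K^2$ is of order $\log K$.*

### 3.2 Dense and Low Rank Effects

**Assumption 3.** *The vector $(X_1,\dots,X_p)$ is Gaussian with unknown mean and unknown nonsingular covariance. Moreover, $p\to\infty$ and $p/n\to0$.*

Let $\mathbf b$ and $\mathbf S$ be the mean and covariance of $\boldsymbol\theta(\mathbf x)$. The rank of $\mathbf S$ equals the rank of the slope matrix. For $1\le r\le K-1$, let $\mathcal Q_r$ be the set of distributions that satisfy (1) and Assumptions 1 and 3 and have $\mathrm{rank}(\mathbf S)\le r$. The case $r=K-1$ imposes no rank restriction. Put $\rho=\sigma\sqrt{Kp/n}$.

**Theorem 3.** *Under Assumptions 1 and 3, for every $r$,*
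$$\inf_{\hat d}\sup_{\mathcal Q_r}\mathbf E\,\mathcal R(\hat d)=\{\varphi^{-5/2}M_{K,r}+o(1)\}\rho.$$
*The rule $\tilde d$, which uses neither $r$ nor $\sigma$, attains this value for every $r$.*

By Lemma 1(c), a low rank lowers the multiplicity factor but leaves the factor $\sqrt{Kp/n}$ unchanged. Theorem 3 follows from a finer result, which also describes the unpenalized rule.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold, and let $\mathbf S_0$ be a fixed covariance on $H$.*

*(a) Uniformly over $\mathcal Q_{K-1}$, $\ \mathbf E\,\mathcal R(\tilde d)/\rho\le\Lambda_{\mathbf b/\rho}(\mathbf S/\rho^2)+o(1)$.*

*(b) Fix $\epsilon>0$. Over the distributions with $\mathbf b=\mathbf 0$, $\|\mathbf S/\rho^2-\mathbf S_0\|\le\epsilon$ and $\mathrm{rank}(\mathbf S)\le\mathrm{rank}(\mathbf S_0)$, the minimax value reduction is at least $\{\Lambda_{\mathbf 0}(\mathbf S_0)-o(1)\}\rho$.*

*(c) Let $\mu=0$, $\mathbf b=\mathbf 0$, $\mathbf S/\rho^2\to\mathbf S_0$, and let the errors be $N(0,\sigma_n^2)$ with $\sigma_n/\sigma\to1$. Then $\mathbf E\,\mathcal R(\hat d_{LS})/\rho$ has a limit $\Lambda^{LS}(\mathbf S_0)$, which is strictly larger than $\Lambda_{\mathbf 0}(\mathbf S_0)$ unless $\mathbf S_0$ is a multiple of $\mathbf I$. Furthermore,*
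$$\liminf_{K\to\infty}\ \sup_{\mathbf S_0}\Lambda^{LS}(\mathbf S_0)/m_K\ge1.$$

**Remark 2.** *Parts (a) and (b) show that $\tilde d$ is locally asymptotically minimax around every $\mathbf S_0$ when the average effects vanish. Part (c) is a Stein phenomenon for treatment choice. It requires $K\ge3$, because for two arms every $\mathbf S_0$ is a multiple of $\mathbf I$.*

## 4 Numerical Values of the Constants

Table 1 evaluates the formulas above. All the bounds scale as $n^{-1/2}$, so the squared ratio of two constants for the same setting is an asymptotic ratio of sample sizes. For example, $Q_3^2/P_3^2=4/3$ and $Q_4^2/P_4^2\approx1.97$. Four is the number of arms in the simulations and the AIDS trial studied by Qi et al. (2020).

Table 1: Limiting constants. The first two rows are in units of $\lambda_*\sqrt s$ and the last is in units of $\rho$.

| | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=10$ |
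|---|---|---|---|---|---|
| Sparse minimax, $P_K$ | 0.564 | 0.598 | 0.598 | 0.598 to 0.637 | 0.598 to 0.637 |
| Pairwise lower bound, $Q_K$ | 0.564 | 0.691 | 0.840 | 0.901 | 1.147 |
| Dense minimax, $\varphi^{-5/2}m_K$ | 0.169 | 0.254 | 0.309 | 0.349 | 0.462 |

## 5 Conclusion

Under Assumptions 1–3, we have found the asymptotic minimax value reduction for group sparse, low rank and unrestricted linear effects. In each case a joint analysis of the arms attains it. For sparse effects and at least three arms, pairwise selection cannot.

Several questions remain. We have identified $P_K$ for $K\ge5$ and $M_{K,r}$ for $3\le r\le K-2$ as solutions of extremal problems, but have only bounded their values. By Theorem 1, the propeller conjecture is equivalent to the statement that the sparse minimax constant is the same for all $K\ge3$. Our results do not cover correlated covariates in the sparse setting, non-Gaussian covariates in the dense setting, sparsity proportional to $p$, or $K$ growing with $n$. Exact results for the logistic and Cox versions of AD-learning would also be of interest.

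## Appendix

By rescaling $R$ we take $\sigma=1$. Constants $c,C$ may depend on $K$, $L$ and other fixed quantities, but not on $n,p,s$ or the distribution. Let $\boldsymbol\varepsilon=\mathbf y-\boldsymbol\theta(\mathbf x)$. Then $\mathbf E[\boldsymbol\varepsilon\mid\mathbf x]=\mathbf 0$, and $\|\boldsymbol\varepsilon\|$ has sub-Gaussian norm at most $C$. For $\mathbf v\in H$ we have $\mathbf v^T\mathbf y=KRv_A$, so Assumption 1 gives
$$KL^{-2}\mathbf I\preceq\mathbf E\,\boldsymbol\varepsilon\boldsymbol\varepsilon^T\preceq K\mathbf I.\tag{6}$$
Every rule satisfies $0\le\mathcal R(d)\le2\mathbf E\|\boldsymbol\theta(\mathbf x)\|\le C$.

We use the following covariance bound (Vershynin (2012), Theorem 5.39 and Remark 5.40). For $n$ independent copies of a sub-Gaussian vector in $\mathbb R^k$ with second moment matrix $\mathbf I$, the empirical second moment matrix satisfies
$$\|\hat{\boldsymbol\Sigma}-\mathbf I\|_{op}\le\max(u,u^2),\qquad u=C\sqrt{k/n}+t/\sqrt n,\tag{7}$$
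with probability at least $1-2e^{-ct^2}$.

### Proof of Lemma 1

(a) If $\mathbf S$ has rank $k$, then $\mathbf S^{1/2}\mathbf g$ has the law of $(\mathbf c_a^T\mathbf z)_{a\le K}$, where $\mathbf z$ is standard normal in $\mathbb R^k$ and $\sum_a\|\mathbf c_a\|^2=\mathrm{Tr}(\mathbf S)$. For a partition of $\mathbb R^k$, put $\mathbf z_a=\mathbf E[\mathbf z\,\mathbb I(\mathbf z\in E_a)]$. Then
$$W(\mathbf S)=\sup_{(E_a)}\sum_a\mathbf c_a^T\mathbf z_a\le\sqrt{\mathrm{Tr}(\mathbf S)}\ \sup_{(E_a)}\Big(\sum_a\|\mathbf z_a\|^2\Big)^{1/2}.\tag{8}$$
Extending a partition by cylinders to a higher dimension leaves the last sum unchanged. Conversely, the $\mathbf z_a$ of any partition sum to zero. Taking $\mathbf c_a$ proportional to $\mathbf z_a$ therefore gives a covariance on $H$ with trace one and $W(\mathbf S)^2\ge\sum_a\|\mathbf z_a\|^2$.

(b) Let $\boldsymbol\Pi_r$ project onto the vectors of $H$ supported on the first $r+1$ arms. Such vectors have a nonnegative entry among those arms, so $W(\boldsymbol\Pi_r)=m_{r+1}$. Since $m_2=1/\sqrt\pi$ and $m_3=3/(2\sqrt\pi)$, we get $P_2=1/\sqrt\pi$, and $P_K\ge W(\boldsymbol\Pi_2/2)=3/\sqrt{8\pi}$ for $K\ge3$. By (8) and the theorem of Heilman et al. (2013),
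$$W(\mathbf S)\le3\sqrt{\mathrm{Tr}(\mathbf S)/(8\pi)}\quad\text{whenever }\mathrm{rank}(\mathbf S)\le3.\tag{9}$$
This gives $P_3$ and $P_4$.

Let $\psi$ and $\Psi$ be the standard normal density and upper tail. Among sets of Gaussian measure $\Psi(t)$, a half-space maximizes $\|\mathbf z_a\|$, with value $\psi(t)$. The measures of the parts sum to one, so $P_K^2\le\sup_t\psi(t)^2/\Psi(t)$. The function $\log(\psi^2/\Psi)$ has derivative $-2t+\psi/\Psi$. Its second derivative is at most $-1$, because the normal hazard has slope below one. At $t=0.6$ the ratio $\psi^2/\Psi$ is below $0.4049$ and this derivative lies in $(0,0.016)$. Hence $P_K^2\le0.4049\,e^{0.016^2/2}<0.405<0.637^2$.

(c) The lower bound follows from $\boldsymbol\Pi_r$, and the case $r=K-1$ is immediate. For a unit vector $\mathbf v\in H$, $W(\mathbf v\mathbf v^T)=(\max_av_a-\min_av_a)/\sqrt{2\pi}\le m_2$, which settles $r=1$. The case $r=2$ follows from (9).

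In general, the entries of $\boldsymbol\Pi\mathbf g$ have variances $\sigma_a^2\le1$ with sum $r$. For $t\ge1$ the function $u\mapsto u\psi(tu)$ decreases on $[1,\infty)$. Therefore
$$W(\boldsymbol\Pi)\le t+\sum_a\mathbf E\{(\boldsymbol\Pi\mathbf g)_a-t\}_+\le t+\sum_{a:\sigma_a>0}\sigma_a\psi(t/\sigma_a)\le t+r\psi(t).$$
Take $t=\sqrt{2\log r}$. ∎

### Proof of Lemma 2

Let $h(t)=\sqrt t-t/\sqrt{1+t}$. This function is nonnegative, vanishes at zero and tends to zero at infinity. The equation $h'(t)=0$ reads $(1+t)^3=t(2+t)^2$, or $t^2+t=1$. So $h$ has the unique maximizer $1/\varphi$, where it equals $\varphi^{-5/2}$.

Let $\boldsymbol\Pi$ project onto the range of $\mathbf S$. We have
$$\mathbf S^{1/2}\mathbf g=\mathbf S(\mathbf S+\mathbf I)^{-1/2}\mathbf g+h(\mathbf S)\mathbf g,$$
and the first term on the right has covariance $\mathbf S(\mathbf S+\mathbf I)^{-1}\mathbf S$. The maximum is subadditive and $h(\mathbf S)^2\preceq\varphi^{-5}\boldsymbol\Pi$. Hence
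$$\Lambda_{\mathbf b}(\mathbf S)\le W\big(h(\mathbf S)^2\big)\le\varphi^{-5/2}W(\boldsymbol\Pi)\le\varphi^{-5/2}M_{K,r}.$$
For any projection, $\Lambda_{\mathbf 0}(t\boldsymbol\Pi)=h(t)W(\boldsymbol\Pi)$, which gives the equality case.

For $\mathbf v,\mathbf u\in H$ with $\mathbf u\ne\mathbf 0$, the convex function $t\mapsto\max(\mathbf v+t\mathbf u)$ is not affine. Thus $W$ is strictly increasing in the positive semidefinite order. An unrestricted maximizer must therefore satisfy $h(\mathbf S)=\varphi^{-5/2}\mathbf I$, which forces $\mathbf S=\mathbf I/\varphi$. ∎

### Two Auxiliary Lemmas

The first lemma is a standard use of Lindeberg's method; see Chatterjee (2005).

**Lemma 3.** *Under Assumption 2, for fixed $\mathbf v_1,\dots,\mathbf v_p\in H$,*
$$\Big|\mathbf E\max\Big(\sum_jX_j\mathbf v_j\Big)-W\Big(\sum_j\mathbf v_j\mathbf v_j^T\Big)\Big|\le C\Big(\sum_j\|\mathbf v_j\|^3\Big)^{1/3}.$$

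*Proof.* The function $t^{-1}\log\sum_ae^{tv_a}$ is within $t^{-1}\log K$ of $\max\mathbf v$, and its third derivatives are bounded by $Ct^2$. Replace the $X_j$ by standard normal variables one at a time. The first two moments agree, so Taylor's theorem bounds the difference by $2t^{-1}\log K+Ct^2\sum_j\|\mathbf v_j\|^3$. Optimize over $t$. ∎

The second lemma adapts the near-threshold priors of Donoho et al. (1992). Write $\ell=\log(p/s)$, so that $\lambda_*^2=2K\ell/n$. Fix $\eta\in(0,1/2)$ and a law $\nu$ on finitely many nonzero vectors of $\mathbb R^K$. Let $\mathbf S_\nu$ be the second moment matrix of the projection of $\mathbf v\sim\nu$ onto $H$.

Draw $\mathbf c_1,\dots,\mathbf c_p$ independently. With probability $\pi_0=(1-\eta)s/p$, set $\mathbf c_j=(1-\eta)\lambda_*\mathbf v$ with $\mathbf v\sim\nu$. Otherwise set $\mathbf c_j=\mathbf 0$. Generate
$$R=\sum_{j=1}^pX_jc_{j,A}+N(0,1-\eta).$$
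Then (1) holds with $\mathbf b_0=\mathbf 0$ and with $\mathbf b_j$ the projection of $\mathbf c_j$ onto $H$. Let $\mathbf E_\nu$ average over this prior, the trial and a new patient.

**Lemma 4.** *Suppose Assumption 2 holds.*

*(a) Uniformly over procedures $\hat d$,*
$$\sup_{\mathcal P_s}\mathbf E\,\mathcal R(\hat d)\ge\{(1-\eta)^{3/2}W(\mathbf S_\nu)-o(1)\}\lambda_*\sqrt s-\mathbf E_\nu\,\theta_{\hat d(\mathbf x)}(\mathbf x).$$

*(b) Let $\mathcal A$ be a set of arms such that $\sum_{a\in\mathcal A}v_a^2\le1$ on the support of $\nu$. Let $q_j$ be the posterior probability that $\mathbf c_j\ne\mathbf 0$, given the data from those arms. Then $\sum_j\mathbf E_\nu q_j^2=o(s)$.*

*Proof.* (a) With probability tending to one, at most $s$ of the $\mathbf c_j$ are nonzero. On this event the signal in each arm has sub-Gaussian norm $O(\lambda_*\sqrt s)=o(1)$, and the noise has sub-Gaussian norm below $\sqrt{8/3}<2$. So the distribution lies in $\mathcal P_s$ for large $n$. Since $\mathcal R\le2\|\mathbf B\|$ and $\mathbf E_\nu\|\mathbf B\|^2\le Cs\lambda_*^2$, the complementary event contributes $o(\lambda_*\sqrt s)$ to the Bayes risk, by the Cauchy–Schwarz inequality.

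It remains to bound $\mathbf E_\nu\max\boldsymbol\theta(\mathbf x)$ from below. By Lemma 3 it is at least $\mathbf E_\nu W(\mathbf B^T\mathbf B)-C\lambda_*s^{1/3}$. Also $\mathbf B^T\mathbf B/(s\lambda_*^2)\to(1-\eta)^3\mathbf S_\nu$ in probability. Fatou's lemma gives (a).

(b) By Jensen's inequality, we may condition in addition on all $\mathbf c_k$ with $k\ne j$. Define
$$\langle\mathbf c,\mathbf c'\rangle_j=(1-\eta)^{-1}\sum_{i:A_i\in\mathcal A}X_{ij}^2\,c_{A_i}c'_{A_i}.$$
For each of the finitely many nonzero values $\mathbf c$, Chebyshev's inequality gives $\langle\mathbf c,\mathbf c\rangle_j\le2\{1-\eta+o_P(1)\}\ell$, uniformly in $j$. If $\mathbf c_j=\mathbf c$, the log likelihood ratio of $\mathbf c'$ against $\mathbf 0$ equals
$$\langle\mathbf c,\mathbf c'\rangle_j-\tfrac12\langle\mathbf c',\mathbf c'\rangle_j+O_P(\sqrt\ell)\le\tfrac12\langle\mathbf c,\mathbf c\rangle_j+O_P(\sqrt\ell)\le\{1-\eta+o_P(1)\}\ell.$$
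The prior odds of a nonzero value are at most $2e^{-\ell}$. Hence $q_j\to0$ in probability given $\mathbf c_j\ne\mathbf 0$, uniformly in $j$. Finally, $\mathbf E_\nu q_j^2=\pi_0\,\mathbf E_\nu[q_j\mid\mathbf c_j\ne\mathbf 0]=o(s/p)$. ∎

### Proof of Theorem 1

**Lower bound.** Let $\mathbf S$ attain $P_K$. Let $\nu$ select each vector of an orthonormal eigenbasis of $\mathbf S$ with probability equal to its eigenvalue, so that $\mathbf S_\nu=\mathbf S$. The posterior mean $\bar{\mathbf B}$ has rows of norm at most $\lambda_*q_j$. Lemma 4(b), applied to all arms, gives
$$\mathbf E_\nu\,\theta_{\hat d(\mathbf x)}(\mathbf x)=\mathbf E_\nu(\bar{\mathbf B}^T\mathbf x)_{\hat d(\mathbf x)}\le(\mathbf E_\nu\|\bar{\mathbf B}\|^2)^{1/2}=o(\lambda_*\sqrt s).$$
Apply Lemma 4(a) and let $\eta\to0$.

It remains to prove (5), which also gives the upper bound in (4). Steps 1 and 2 below follow the usual analysis of the group lasso (Lounici et al. (2011)) and the idea of a first order expansion (Bellec and Kuchibhotla (2019)).

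**Step 1: the noise.** Let $J$ index the nonzero rows of $\mathbf B$. A subscript $J$ on a matrix sets all other rows to zero. Let $\mathbf Z=n^{-1}\sum_i\mathbf x_i\boldsymbol\varepsilon_i^T$, with rows $\mathbf Z_j$. Choose $\eta>0$ with $(1+\eta)^2<1+\epsilon$, and put
$$\lambda_0=(1+\eta)^2\lambda_*,\qquad\omega^2=\|\mathbf Z_J\|^2+\sum_{j\notin J}(\|\mathbf Z_j\|-\lambda_0)_+^2.$$
We claim that
$$\mathbf E\,\omega^2\le Cs/n=o(s\lambda^2).\tag{10}$$

Call $j$ exceptional if $\mathbf E[X_j^2R^2\mid A=a]>1+\eta$ for some $a$, where $X_0=1$. The variables $X_j^2-1$ are orthogonal with bounded variance. Bessel's inequality therefore gives $\sum_j\{\mathbf E[(X_j^2-1)R^2\mid A=a]\}^2\le C$, so at most $C$ indices are exceptional. Every row satisfies $\mathbf E\|\mathbf Z_j\|^2\le C/n$. Thus $J$ and the exceptional indices contribute at most $Cs/n$ to (10).

For any other $j$ and any unit $\mathbf v\in H$, the variable $\xi=X_j\mathbf v^T\boldsymbol\varepsilon$ is centered and sub-exponential, with
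$$\mathbf E\,\xi^2\le K\sum_av_a^2\,\mathbf E[X_j^2R^2\mid A=a]\le(1+\eta)K.$$
Hence $\log\mathbf Ee^{t\xi}\le(1+\eta)Kt^2/2+C|t|^3$ for $|t|\le c$. Put $\alpha=n\lambda_*/K$. Using $u_+^2\le\alpha^{-2}e^{\alpha u}$ and $t=\alpha/n\to0$, we obtain
$$\mathbf E\{\mathbf v^T\mathbf Z_j-(1+\eta)\lambda_*\}_+^2\le\alpha^{-2}e^{-\{1+\eta-o(1)\}\ell}\le\frac{Cs}{np}.$$
Choose a fixed finite set of unit vectors such that $\|\mathbf z\|\le(1+\eta)\max_{\mathbf v}\mathbf v^T\mathbf z$ on $H$. Summing over this set and over $j$ proves (10).

**Step 2: the estimator.** Let $\hat{\boldsymbol\Sigma}=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$. Let $\delta$ be the largest operator norm of a principal submatrix of $\hat{\boldsymbol\Sigma}-\mathbf I$ of order $2s$. There are at most $e^{Cs\ell}$ such submatrices, and $s\ell\ge\log p\ge c\log n$. By (7), with probability at least $1-1/n$,
$$\delta\le\delta_n:=C\sqrt{s\ell/n}.$$
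Define the norm $N(\mathbf D)=\|\mathbf D\|+\|\mathbf D\|_{2,1}/\sqrt s$. If the rows of $\mathbf D$ are sorted by norm and split into blocks of $s$ rows, the norms of the blocks sum to at most $N(\mathbf D)$. Consequently, for any $\mathbf D$ and $\mathbf F$,
$$|\langle\mathbf F,(\hat{\boldsymbol\Sigma}-\mathbf I)\mathbf D\rangle|\le\delta N(\mathbf F)N(\mathbf D).\tag{11}$$

Now let $\mathbf D=\hat{\mathbf B}-\mathbf B$. The optimality condition for (2) is
$$\hat{\boldsymbol\Sigma}\mathbf D=\mathbf Z-\lambda\mathbf U.\tag{12}$$
Here the rows $\mathbf U_j\in H$ have norm at most one, and $\mathbf U_j=\hat{\mathbf b}_j/\|\hat{\mathbf b}_j\|$ whenever $\hat{\mathbf b}_j\ne\mathbf 0$. In particular, $\mathbf U_j^T\mathbf D_j=\|\mathbf D_j\|$ for $j\notin J$. Put $T=1+\omega/(\lambda\sqrt s)$ and $\gamma=1-\lambda_0/\lambda$, which has a positive limit. Taking the inner product of (12) with $\mathbf D$ gives
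$$0\le\langle\mathbf D,\hat{\boldsymbol\Sigma}\mathbf D\rangle\le T\lambda\sqrt s\,\|\mathbf D\|-\gamma\lambda\|\mathbf D_{J^c}\|_{2,1}.\tag{13}$$
It follows that $N(\mathbf D)\le3T\|\mathbf D\|/\gamma$.

Let $\Omega$ be the event that $\delta\le\delta_n$ and $18\delta_nT^2\le\gamma^2$. By (10) and Markov's inequality,
$$\mathbf P(\Omega^c)\le1/n+o(\delta_n)=o(\lambda\sqrt s).$$
On $\Omega$, (11) gives $\langle\mathbf D,\hat{\boldsymbol\Sigma}\mathbf D\rangle\ge\|\mathbf D\|^2/2$. Then (13) gives $\|\mathbf D\|\le2T\lambda\sqrt s$ and $N(\mathbf D)\le6T^2\lambda\sqrt s/\gamma$.

Set $\mathbf F=\mathbf D+\lambda\mathbf U_J$, so that $N(\mathbf F)\le8T^2\lambda\sqrt s/\gamma$ on $\Omega$. By (12),
$$\mathbf F=\mathbf Z-\lambda\mathbf U_{J^c}-(\hat{\boldsymbol\Sigma}-\mathbf I)\mathbf D.$$
Since $\mathbf F_{J^c}=\mathbf D_{J^c}$, the inner product with $\mathbf F$ yields $\|\mathbf F\|^2\le\omega\|\mathbf F\|+\delta N(\mathbf F)N(\mathbf D)$. Thus $\|\mathbf F\|\le\omega+7\sqrt{\delta_n}\,T^2\lambda\sqrt s/\gamma$ on $\Omega$. As $\mathbf ET^2=O(1)$, we have shown that
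$$\mathbf B=\hat{\mathbf B}+\lambda\mathbf U_J-\mathbf F,\qquad\mathbf E[\|\mathbf F\|\,\mathbb I(\Omega)]=o(\lambda\sqrt s).\tag{14}$$

**Step 3: the value.** Condition on the trial. For a new patient, write $d=\hat d_\lambda(\mathbf x)$ and
$$\boldsymbol\Delta=\lambda\sum_{j\in J\setminus\{0\}}X_j\mathbf U_j.$$
By (14), $\mathbf E_{\mathbf x}\|\boldsymbol\theta-\hat{\boldsymbol\theta}-\boldsymbol\Delta\|\le\lambda+\|\mathbf F\|$. Since $\hat\theta_d=\max\hat{\boldsymbol\theta}$,
$$\mathcal R(\hat d_\lambda)\le\mathbf E_{\mathbf x}\max\boldsymbol\Delta-\mathbf E_{\mathbf x}\Delta_d+2\lambda+2\|\mathbf F\|.\tag{15}$$

We show that $\mathbf E_{\mathbf x}\Delta_d\ge0$ term by term. If $\hat{\mathbf b}_j=\mathbf 0$, then $d$ is independent of $X_j$, so $\mathbf E_{\mathbf x}[X_jU_{j,d}]=0$. Otherwise $\mathbf U_j$ is a positive multiple of $\hat{\mathbf b}_j$, and
$$X_j\hat b_{j,d}\ge\max\hat{\boldsymbol\theta}-\max(\hat{\boldsymbol\theta}-X_j\hat{\mathbf b}_j).$$
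The right side has nonnegative mean by Jensen's inequality, because $X_j$ is centered and independent of $\hat{\boldsymbol\theta}-X_j\hat{\mathbf b}_j$.

The covariance of $\boldsymbol\Delta$ has trace at most $s\lambda^2$. Lemma 3 therefore gives $\mathbf E_{\mathbf x}\max\boldsymbol\Delta\le P_K\lambda\sqrt s+C\lambda s^{1/3}$. Using (14) and (15) on $\Omega$, and $\mathcal R\le C$ on $\Omega^c$, proves (5). The last assertion of the theorem follows by a diagonal argument. ∎

### Proof of Theorem 2

Let $k=\lfloor K/2\rfloor$. Let $\nu$ be uniform on the vectors with $k$ entries equal to $1/\sqrt2$ and the rest equal to $-1/\sqrt2$. By permutation symmetry, $\mathbf S_\nu$ is a multiple of $\mathbf I$. Its trace is $2k(K-k)/K$, so $W(\mathbf S_\nu)=Q_K$.

Lemma 4(b) applies to every pair of arms. Let $\hat J_{ab}$ be the set chosen from arms $a$ and $b$, and let $J=\{j:\mathbf c_j\ne\mathbf 0\}$. With $q_j$ computed from those two arms,
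$$\mathbf E_\nu|\hat J_{ab}\cap J|=\mathbf E_\nu\sum_{j\in\hat J_{ab}}q_j\le\Big(C_0s\sum_j\mathbf E_\nu q_j^2\Big)^{1/2}=o(s).$$
The union $\hat J$ of these sets therefore satisfies $\mathbf E_\nu|\hat J\cap J|=o(s)$. Given the trial, a new patient's covariates outside $\hat J$ are centered and independent of the recommendation. Hence
$$\mathbf E_\nu\,\theta_{\hat d(\mathbf x)}(\mathbf x)\le\mathbf E_\nu\|\mathbf B_{\hat J}\|=o(\lambda_*\sqrt s).$$
Apply Lemma 4(a) and let $\eta\to0$.

Finally, $Q_3^2=3/(2\pi)>P_3^2$. For $K\ge4$ we have $m_K\ge Q_K\ge m_K/\sqrt2\ge m_4/\sqrt2>0.72$. The remaining claims follow from Lemma 1(b) and $m_K^2\sim2\log K$. ∎

### Proof of Theorem 4

Both $\tilde d$ and $\hat d_{LS}$ are equivariant under invertible affine maps of the covariates. We may therefore take $\mathbf X=(X_1,\dots,X_p)^T$ to be standard normal. In this proof $\mathbf B$ denotes the slope matrix, viewed as a map from $H$ to $\mathbb R^p$. Thus $\boldsymbol\theta=\mathbf b+\mathbf B^T\mathbf X$ and $\mathbf S=\mathbf B^T\mathbf B$.

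Put $\boldsymbol\Gamma=(p/n)\mathbf E\,\boldsymbol\varepsilon\boldsymbol\varepsilon^T$. By (6), $L^{-2}\rho^2\mathbf I\preceq\boldsymbol\Gamma\preceq\rho^2\mathbf I$. We argue along an arbitrary sequence in $\mathcal Q_{K-1}$, which gives uniformity.

**Part (a), Step 1: the least squares error.** Let $\hat{\boldsymbol\Sigma}$ be the sample covariance of $\mathbf X$, and let $\mathbf Z=n^{-1}\sum_i\mathbf X_i\boldsymbol\varepsilon_i^T$. The least squares slope $\hat{\mathbf B}$ has error
$$\boldsymbol\Xi=\hat{\mathbf B}-\mathbf B=\hat{\boldsymbol\Sigma}^{-1}(\mathbf Z-\bar{\mathbf X}\bar{\boldsymbol\varepsilon}^T).$$
By the Cauchy–Schwarz inequality, $\mathbf M=\mathbf E[\|\boldsymbol\varepsilon\|^2\mathbf X\mathbf X^T]\preceq C\mathbf I$. So $\mathbf E\|\mathbf Z^T\mathbf u\|^2\le C/n$ for each unit $\mathbf u\in\mathbb R^p$, and $\mathbf E\|\mathbf Z\|^2\le C\rho^2$. Also $\|\bar{\mathbf X}\|=o_P(1)$, $\bar{\boldsymbol\varepsilon}=o_P(\rho)$, and $\|\hat{\boldsymbol\Sigma}-\mathbf I\|_{op}=o_P(1)$ by (7). Hence $\boldsymbol\Xi=\mathbf Z+o_P(\rho)$.

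Expand $\mathbf Z^T\mathbf Z=n^{-2}\sum_{i,k}(\mathbf X_i^T\mathbf X_k)\boldsymbol\varepsilon_i\boldsymbol\varepsilon_k^T$. The terms with $i=k$ sum to $\boldsymbol\Gamma+o_P(\rho^2)$, because $\mathbf E[\,|\|\mathbf X\|^2/p-1|\,\|\boldsymbol\varepsilon\|^2]\le C/\sqrt p$. The other terms are centered, and terms from different unordered pairs are uncorrelated. Their sum has second moment at most $Cn^{-2}\mathrm{Tr}(\mathbf M^2)\le C\rho^4/p$.

Write $\mathbf P_{\mathbf B}$ for the projection onto the range of $\mathbf B$. This range has dimension below $K$, so $\mathbf E\|\mathbf P_{\mathbf B}\mathbf Z\|^2\le C/n$. The sample covariance of the residuals is that of the $\boldsymbol\varepsilon_i$ minus $\boldsymbol\Xi^T\hat{\boldsymbol\Sigma}\boldsymbol\Xi$. Combining these facts,
$$\boldsymbol\Xi^T\boldsymbol\Xi=\boldsymbol\Gamma+o_P(\rho^2),\qquad\mathbf P_{\mathbf B}\boldsymbol\Xi=o_P(\rho),\qquad\hat{\boldsymbol\Gamma}=\boldsymbol\Gamma+o_P(\rho^2).\tag{16}$$

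**Step 2: the shrinkage estimates a projection.** Let $\boldsymbol\Xi_\perp=(\mathbf I-\mathbf P_{\mathbf B})\boldsymbol\Xi$. With probability tending to one we can define
$$\boldsymbol\Xi_\circ=\boldsymbol\Xi_\perp(\boldsymbol\Xi_\perp^T\boldsymbol\Xi_\perp)^{-1/2}\boldsymbol\Gamma^{1/2},\qquad\mathbf Y=\mathbf B+\boldsymbol\Xi_\circ.$$
Then $\mathbf B^T\boldsymbol\Xi_\circ=\mathbf 0$, $\boldsymbol\Xi_\circ^T\boldsymbol\Xi_\circ=\boldsymbol\Gamma$ and $\mathbf Y^T\mathbf Y=\mathbf S+\boldsymbol\Gamma$. By (16), $\hat{\mathbf B}-\mathbf Y=\boldsymbol\Xi-\boldsymbol\Xi_\circ=o_P(\rho)$. Using $+$ for the pseudoinverse, the matrix $\mathbf B_\circ=\mathbf P_{\mathbf Y}\mathbf B$ satisfies
$$\mathbf B_\circ=\mathbf Y-\mathbf P_{\mathbf Y}\boldsymbol\Xi_\circ=\mathbf Y-(\mathbf Y^+)^T\boldsymbol\Gamma,\qquad\mathbf B_\circ^T\mathbf B_\circ=\mathbf S(\mathbf S+\boldsymbol\Gamma)^{-1}\mathbf S.\tag{17}$$

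For matrices of full column rank, the perturbation bounds of Wedin (1973) give, in operator norm,
$$\|\mathbf P_{\hat{\mathbf B}}-\mathbf P_{\mathbf Y}\|\le\|\mathbf Y^+\|\,\|\hat{\mathbf B}-\mathbf Y\|,\qquad\|\hat{\mathbf B}^+-\mathbf Y^+\|\le2\|\hat{\mathbf B}^+\|\,\|\mathbf Y^+\|\,\|\hat{\mathbf B}-\mathbf Y\|.$$
The singular values of $\mathbf Y$ are at least $\rho/L$, so these differences are $o_P(1)$ and $o_P(1/\rho)$ respectively.

Put $\mathbf G=\hat{\mathbf B}^T\hat{\mathbf B}$. Then $\hat{\mathbf G}=\hat{\mathbf B}^T\hat{\boldsymbol\Sigma}\hat{\mathbf B}=\mathbf G^{1/2}\{\mathbf I+o_P(1)\}\mathbf G^{1/2}$ and $\mathbf G\succeq\{1-o_P(1)\}\boldsymbol\Gamma$. So (3) is used with probability tending to one, and $\hat{\mathbf B}\hat{\mathbf G}^{-1}=(\hat{\mathbf B}^+)^T+o_P(1/\rho)$.

The slope of (3) is $\tilde{\mathbf B}=\hat{\mathbf B}-\hat{\mathbf B}\hat{\mathbf G}^{-1}\hat{\boldsymbol\Gamma}$, and $\mathbf P_{\hat{\mathbf B}}\mathbf B=\hat{\mathbf B}-\mathbf P_{\hat{\mathbf B}}\boldsymbol\Xi$. Comparing these with the two expressions for $\mathbf B_\circ$ in (17) gives
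$$\tilde{\mathbf B}=\mathbf B_\circ+o_P(\rho),\qquad\mathbf P_{\hat{\mathbf B}}\mathbf B=\mathbf B_\circ+o_P(\rho).\tag{18}$$
The intercept of $\tilde{\boldsymbol\theta}$ is $\mathbf b+\bar{\boldsymbol\varepsilon}-(\tilde{\mathbf B}-\mathbf B)^T\bar{\mathbf X}=\mathbf b+o_P(\rho)$.

**Step 3: the value.** Given the trial, $\tilde d$ depends on a new patient only through $\hat{\mathbf B}^T\mathbf X$. By normality, the conditional mean of $\boldsymbol\theta$ given $\hat{\mathbf B}^T\mathbf X$ is $\boldsymbol\theta^*=\mathbf b+(\mathbf P_{\hat{\mathbf B}}\mathbf B)^T\mathbf X$. By (17) and (18),
$$\mathbf E_{\mathbf x}\theta_{\tilde d}=\mathbf E_{\mathbf x}\theta^*_{\tilde d}\ge\mathbf E_{\mathbf x}\max\boldsymbol\theta^*-2\mathbf E_{\mathbf x}\|\tilde{\boldsymbol\theta}-\boldsymbol\theta^*\|=W_{\mathbf b}\big(\mathbf S(\mathbf S+\boldsymbol\Gamma)^{-1}\mathbf S\big)+o_P(\rho).$$
Since $\boldsymbol\Gamma\preceq\rho^2\mathbf I$ and $W_{\mathbf b}$ is monotone,
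$$\mathcal R(\tilde d)/\rho\le\Lambda_{\mathbf b/\rho}(\mathbf S/\rho^2)+o_P(1).\tag{19}$$

To pass to expectations, let $\Omega$ be the event that $\|\hat{\boldsymbol\Sigma}-\mathbf I\|_{op}\le1/2$ and $\|\bar{\mathbf X}\|\le1$. Its complement has probability at most $Ce^{-cn}=o(\rho)$. On $\Omega$, either $\tilde{\mathbf B}=\hat{\mathbf B}$ or
$$\|\tilde{\mathbf B}-\hat{\mathbf B}\|^2\le2\,\mathrm{Tr}(\hat{\boldsymbol\Gamma}\hat{\mathbf G}^{-1}\hat{\boldsymbol\Gamma})\le4\,\mathrm{Tr}(\hat{\boldsymbol\Gamma}).$$
Therefore, on $\Omega$,
$$\mathcal R(\tilde d)\le2\mathbf E_{\mathbf x}\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|\le C\{\|\mathbf Z\|+\|\bar{\boldsymbol\varepsilon}\|+\mathrm{Tr}(\hat{\boldsymbol\Gamma})^{1/2}\}.$$
The right side has second moment $O(\rho^2)$. Hence $\mathcal R(\tilde d)\mathbb I(\Omega)/\rho$ is uniformly integrable, and (19) proves (a).

**Part (b).** As in Pinsker (1980), we use a Gaussian prior. Fix $\eta\in(0,1/2)$. Draw the rows of $\mathbf B$ independently from $N(\mathbf 0,\rho^2\mathbf S_0/p)$, and let $R=(\mathbf B^T\mathbf X)_A+N(0,1-\eta)$. Then $\mathrm{rank}(\mathbf S)\le\mathrm{rank}(\mathbf S_0)$, and $\mathbf S/\rho^2\to\mathbf S_0$ in probability. So the distribution belongs to the stated class with probability tending to one. As in Lemma 4(a), the complementary event contributes $o(\rho)$ to the Bayes risk.

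By (7), with probability tending to one, $\sum_{i:A_i=a}\mathbf X_i\mathbf X_i^T\preceq(1+\eta)(n/K)\mathbf I$ for every $a$. Given such a design, the trial is a Gaussian shift experiment. It is no more informative than observing each entry of the $p\times K$ slope matrix with independent $N(0,\kappa K/n)$ noise, where $\kappa=(1-\eta)/(1+\eta)$.

In the latter experiment, fix the new covariate $\mathbf X$. The vector $\boldsymbol\theta$ and its posterior mean are centered Gaussian. Their covariances are $\rho^2\|\mathbf X\|^2/p$ times $\mathbf S_0$ and $\mathbf S_0(\mathbf S_0+\kappa\mathbf I)^{-1}\mathbf S_0$, respectively. The Bayes rule picks the largest posterior mean, so its risk is
$$\rho\,\frac{\mathbf E\|\mathbf X\|}{\sqrt p}\Big\{W(\mathbf S_0)-W\big(\mathbf S_0(\mathbf S_0+\kappa\mathbf I)^{-1}\mathbf S_0\big)\Big\}.$$
Let $n\to\infty$ and then $\eta\to0$.

**Part (c).** Here $\boldsymbol\Gamma/\rho^2\to\mathbf I$. Given the trial, $(\boldsymbol\theta,\hat{\boldsymbol\theta}-\boldsymbol\theta)/\rho$ is Gaussian. By (16), its mean and covariance converge in probability to those of $(\mathbf t,\mathbf g)$, where $\mathbf t\sim N(\mathbf 0,\mathbf S_0)$ is independent of $\mathbf g$. Put $\mathbf v=\mathbf t+\mathbf g$, and let $a(\mathbf v)$ index its largest entry. Ties have probability zero and the loss is at most $2\|\boldsymbol\theta\|$. The limit therefore exists and equals
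$$\Lambda^{LS}(\mathbf S_0)=\mathbf E[\max\mathbf t-t_{a(\mathbf v)}].$$

Let $\mathbf N=\mathbf S_0(\mathbf S_0+\mathbf I)^{-1}$, so that $\mathbf E[\mathbf t\mid\mathbf v]=\mathbf N\mathbf v$. Then
$$\Lambda^{LS}(\mathbf S_0)-\Lambda_{\mathbf 0}(\mathbf S_0)=\mathbf E[\max(\mathbf N\mathbf v)-(\mathbf N\mathbf v)_{a(\mathbf v)}]\ge0.$$
Suppose this difference is zero. Since $\mathbf v$ has full support on $H$, continuity gives $(\mathbf N\mathbf v)_a=(\mathbf N\mathbf v)_b$ whenever $v_a=v_b=\max\mathbf v$. Such vectors span the hyperplane $\{v_a=v_b\}$ in $H$. Hence every $\mathbf e_a-\mathbf e_b$ is an eigenvector of the symmetric operator $\mathbf N$. Two such vectors that share an index are not orthogonal, so they share an eigenvalue. Thus $\mathbf N$, and with it $\mathbf S_0$, is a multiple of $\mathbf I$.

For the last claim we may construct $\mathbf t$ and $\mathbf g$ in $\mathbb R^K$, since projecting both onto $H$ does not change the loss. Let $k=\lceil\log K\rceil$ and $\eta\in(0,1)$. Let $t_1,\dots,t_k$ be independent centered normal variables with standard deviation $(1-\eta)m_K/m_k$, and let the other entries be zero. As $K\to\infty$,
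$$\max\mathbf t=\{1-\eta+o_P(1)\}m_K,\qquad\max_{a\le k}g_a=o_P(m_K),\qquad\max_{a>k}g_a=\{1+o_P(1)\}m_K.$$
With probability tending to one, $a(\mathbf v)>k$ and the loss equals $\max\mathbf t$. The loss is nonnegative, so $\liminf\Lambda^{LS}/m_K\ge1-\eta$ along these covariances. Let $\eta\to0$. ∎

### Proof of Theorem 3

Theorem 4(a) and Lemma 2 give the upper bound for $\tilde d$. The lower bound is Theorem 4(b) with $\mathbf S_0=\boldsymbol\Pi/\varphi$, where $\boldsymbol\Pi$ attains $M_{K,r}$. ∎
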